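# Orientations of Node-Connected Steiner Networks: A Polynomial Bound Exists, a Linear One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider networks in which every two customers are joined by $K$ internally node-disjoint paths, while the remaining Steiner nodes are arbitrary. For $K=2$, orientation properties of such networks lead to strong ILP models. We ask what remains of these properties for larger $K$.

Our main result is that there is an absolute constant $\gamma$ such that, for $k\ge2$ and $K\ge k^\gamma$, the network has an orientation with $k$ internally node-disjoint directed paths from every customer to every other one. The same holds when connectivity is only required with respect to a root. The case without Steiner nodes was conjectured by Thomassen and proved by Garamvölgyi, Jordán, Király and Villányi. We also show that, unlike for edge-connectivity, no linear bound exists: $K\ge(1-o(1))\,k\log_2k$ is necessary in general, and $K=\Omega(k\log\log k)$ is necessary in the rooted variant.

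## 1 Introduction

Strong models for survivable network design are usually stated on directed graphs. Such a model is valid only if every feasible undirected network can be oriented so that it meets the directed requirements. We study this question for node-connectivity requirements of arbitrary size.

### 1.1 Considered Problems

All graphs are finite and simple. We are given a graph $G=(V,E)$ and a set $R\subseteq V$ of *customers*. The other nodes are *Steiner nodes*. A set of at least two nodes is *$k$-node-connected* in a graph (digraph) if, for all distinct members $s,t$, there are $k$ internally node-disjoint (directed) paths from $s$ to $t$.

Let $f(k)$ be the least $K$ such that, whenever $R$ is $K$-node-connected in $G$, it is $k$-node-connected in some orientation of $G$.

In the *rooted* variant we are also given a root $r\notin R$, and each customer has $K$ internally disjoint paths to $r$. Let $f_{\rm root}(k)$ be the least $K$ that guarantees an orientation in which each customer has $k$ internally disjoint paths from $r$, and $k$ such paths to $r$.

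In both variants all customers have the same requirement, and paths in opposite directions may intersect.

### 1.2 Previous Work

*Edge- and element-connectivity.* Extending Robbins' theorem [20], Nash-Williams [19] showed that every graph has an orientation that retains half of the edge-connectivity of each pair, rounded down. The edge analogue of $f(k)$ is therefore $2k$. This underlies the directed formulations of Magnanti and Raghavan [16]. Király and Lau [13] obtained the bound $2k$ for paths leaving a root that must be disjoint in edges and Steiner nodes but may share customers.

*Node-connectivity without Steiner nodes.* Thomassen [22] conjectured that every sufficiently highly connected graph has a $k$-connected orientation, and later showed that connectivity 4 suffices for $k=2$ [23]. For $k\ge3$, deciding whether such an orientation exists is NP-complete [8]. Garamvölgyi et al. [10] proved the conjecture with the bound $320k^2$ by packing rigid spanning subgraphs. Bai et al. [1] improved this to $(8+o(1))k^2$. Belgi and Nutov [2] showed that $(2+\varepsilon)k$ suffices if $k\ge C_\varepsilon\log|V|$, using a random orientation. These arguments need all nodes to be highly connected.

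*Node-connectivity with Steiner nodes.* Chimani, Kandyba, Ljubić and Mutzel [6] characterized the feasible networks for requirements in $\{0,1,2\}$ by orientations, and derived directed cut and flow models from this. To our knowledge, it was not known whether $f(k)$ or $f_{\rm root}(k)$ is finite for $k\ge3$.

### 1.3 Our Contribution

We prove that $f(k)$ and $f_{\rm root}(k)$ are bounded by a polynomial in $k$, independently of the numbers of nodes and customers (Theorem 1). The exponent is large and we do not optimize it. For $R=V$ the known bounds are better.

We also prove that neither function is linear (Theorem 2). So Nash-Williams' theorem has no node-connectivity analogue with a constant factor, even for a single root and a uniform requirement.

## 2 An Orientation Theorem for Node-Connected Customers

**Theorem 1** *There is an absolute constant $\gamma$ such that $f_{\rm root}(k)\le f(k)\le k^\gamma$ for all $k\ge2$.*

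An orientation fails if some customer lies in a set $X$ that misses another customer and can be entered through fewer than $k$ nodes. We exclude this with three structures.

- *Bundles* of paths force $X$ to contain many nodes that are well connected to each other.
- A maximal system of *cores*, supported by a subgraph of degree at most four, ensures that $X$ then contains most of some core. The same holds for the far side of the cut.
- *Ears* connect all cores to each other in both directions.

These structures overlap, and the orienting procedure in Section 4 reconciles them. We first collect four tools.

**Lemma 1** *Every bridgeless graph has an orientation in which, for each node set $X$, at least a sixth of the edges with exactly one end in $X$ enter $X$, and at least a sixth leave $X$.*

*Proof* Orient the edges along a flow with values in $\{1,\dots,5\}$, which exists by Seymour's 6-flow theorem [21]. ∎

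An independent set of at least two *terminals* is *$n$-element-connected* if it stays in one component after deleting fewer than $n$ non-terminals. Hind and Oellermann showed that each edge between two non-terminals can be deleted or contracted without losing this property [11, 5]. Iterating this gives the following.

**Lemma 2** *If the terminals are $n$-element-connected, the non-terminals can be partitioned into node sets of trees with the following property. In the graph formed by these trees and the edges at the terminals, the terminals stay connected after deleting fewer than $n$ trees. In particular, each terminal is adjacent to at least $n$ trees that are also adjacent to another terminal.*

A *spider* is a tree consisting of at least two paths, its *legs*, that share only a common end, its *center*.

**Lemma 3** (Klein and Ravi [14]) *Every tree with at least three nodes contains node-disjoint spiders whose leaves are together exactly the leaves of the tree.*

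A node set is *$t$-inseparable* if it has more than $t$ nodes and, after deleting any set of at most $t$ nodes, its remaining members lie in one component. A set $A$ is *linked* to a set $U$ if there are $|A|$ disjoint paths from $A$ to $U$.

**Lemma 4** *There is a polynomial $\theta$ with the following property. Let $U$ be $\theta(j)$-inseparable, and let $A$ be linked to $U$, with $1\le|A|\le j$. Then there is a subgraph $J$ of maximum degree at most 4 in which the nodes of $A$ have degree 1, and any two disjoint subsets of $A$ of equal size are linked.*

*Proof* We use the rooted grid theorem of Marx, Seymour and Wollan [17, 1.2]. Let $\mathcal T$ be a tangle of sufficiently large order in terms of $j$. Suppose that no separation in $\mathcal T$ of order less than $|A|$ has $A$ in its small side. Then there is a model of the square grid of side $|A|+1$ in which each of the first $|A|$ branch sets of the first column contains a node of $A$.

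Their proof only needs a grid of side $O(j^2)$ controlled by $\mathcal T$. Such a grid exists once the order of $\mathcal T$ is polynomial in $j$, by the polynomial grid theorem [4] and [12, Sect. 14].

The separations of order less than $\lfloor\theta(j)/3\rfloor$ that have $U$ in their big side form a tangle. It satisfies the hypothesis because $A$ is linked to $U$. Take the resulting model and drop the edges of the first column. Reduce each branch set to a minimal tree containing the ends of its remaining model edges and its node of $A$, if any. The resulting graph $J$ has the required degrees.

Deleting fewer than $t$ nodes spares a row for each of two given $t$-subsets of $A$, and also one of the $|A|$ intact columns. Menger's theorem now gives the linkage. ∎

## 3 Structure of Highly Connected Steiner Networks

As $f$ is monotone, we may assume that $k$ is large. We fix the following parameters, all polynomial in $k$:

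$$a=24k,\quad q=225k,\quad j=5a+2q,\quad \tau=\theta(j)+2j,\quad N=a+3\tau,\quad N'=N+k,$$
$$m=2(N'+1)(2N'+1),\quad n=mq,\quad b=31km,$$
$$\beta=(m+1)b+2mN'+m(N'+1),\quad Q=10\big(\beta+(N'+1)^2\big),\quad h=8mQ^2,\quad K=2h^6.$$

Let $R$ be $K$-node-connected in $G$. We subdivide every edge once. A directed path between customers uses both halves of an edge or neither, so it suffices to orient the subdivided graph, which we again call $G$. The original nodes now form an independent set.

### 3.1 Bundles

**Definition 1** Let $U\supseteq R$ be a set of original nodes, called *key nodes*. A *bundle* with *owner* $u\in U$ is a set of edge-disjoint paths, called *lanes*, from $u$ to other key nodes. The far ends must either be pairwise distinct, in which case the bundle is a *fan*, or all equal one node, the *partner*.

**Lemma 5** *There are an $h^2$-node-connected set $U\supseteq R$ of key nodes and a family of bundles, with $h^2$ lanes each, such that:*

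- *(B1) Each key node owns at most $N'+1$ bundles.*
- *(B2) Each node is an inner node of at most $m$ lanes.*
- *(B3) If $|R|\ge N'+2$, each key node owns a fan or $N'+1$ bundles with distinct partners. Otherwise $U=R$, and each customer owns a bundle with every other customer as partner.*

*Proof* If $|R|\le N'+1$, take $h^2$ internally disjoint paths for each ordered pair of customers. So let $|R|\ge N'+2$.

We first describe one *round* for a set $S\subseteq R$ with $|S|\ge2$. It uses spiders in the manner of [5, 7]. Apply Lemma 2 with terminal set $S$. To each tree adjacent to at least two terminals, attach each adjacent terminal as a leaf. Prune the other leaves and apply Lemma 3. We obtain spiders that are disjoint outside $S$, and each $u\in S$ is a leaf of at least $K$ of them.

Call a spider *large* if it has at least $h^2$ legs. The center of a large spider becomes a key node. If it was not one before, it receives a fan of $h^2$ legs. Each $u\in S$ that lies in at least $h^2$ large spiders can receive a fan of legs to their centers.

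Every other $u\in S$ lies in at least $h^6$ small spiders, each with fewer than $h^2$ leaves. By Hall's theorem we can assign $h^4$ small spiders to each such $u$, using none twice. In each assigned spider, take a path from $u$ to another leaf. Among these $h^4$ paths, $h^2$ have a common end or pairwise distinct ends.

Thus every $u\in S$ can receive a fan or a bundle with a partner in $S$. Each node is an inner node of at most two new lanes.

We now run $N'+1$ phases. At the start of a phase each customer has at most $N'$ partners. Hence the customers without a fan can be colored with $2N'+1$ colors so that none has the color of one of its partners. We run one round per color class and give each member of the class its new bundle. If a class is a singleton $\{u\}$, we add to $S$ another customer that is not yet a partner of $u$. This gives (B1)–(B3).

Finally, delete fewer than $h^2$ nodes. Each remaining center retains a leg to a customer, and the remaining customers are connected. So $U$ is $h^2$-node-connected. ∎

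### 3.2 Cores

**Definition 2** A *core system* consists of a bridgeless subgraph $H\subseteq G$ of maximum degree at most 4 and disjoint sets $Z_1,\dots,Z_p\subseteq U\cap V(H)$ of size $q$. These sets are the *cores* and their nodes are the *ports*. We require:

- (C1) Any two ports of the same core lie on a common cycle of $H$.
- (C2) If $P,P'$ are disjoint sets of ports with $|P\cap Z_i|=|P'\cap Z_i|$ for all $i$, then $P$ is linked to $P'$ in $H$.

The empty system is allowed. We fix a core system with $p$ maximum.

Let $X\subseteq V$, and let $\delta_H(X)$ be the set of edges of $H$ with exactly one end in $X$. A core is *inside* $X$ if more than half of its ports are in $X$. A port is *misplaced* if it is in $X$ while its core is not inside, or vice versa. A key node $u\in X$ is *attached in $X$* if, for every $F\subseteq V\setminus\{u\}$ with $|F|\le N$, the graph $G[X]-F$ contains a path from $u$ to another key node.

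**Lemma 6** *Let $|\delta_H(X)|\le a$.*

1. *At most $a$ ports are misplaced.*
2. *If $X$ contains a key node and all its key nodes are attached in $X$, then some core is inside $X$.*

*Proof* For part 1, match each misplaced port with a port of the same core on the other side of $X$, using no port twice. By (C2), the matched ports in $X$ are linked to those outside. Each path uses its own edge of $\delta_H(X)$.

For part 2, suppose that no core is inside $X$. We construct a larger core system. By part 1, $X$ contains at most $a$ ports. Let $G'$ be $G[X]$ without these ports. Let $A$ be the set of nodes of $G'$ incident with an edge of $H$ that is not in $G'$. Then $|A|\le5a$. By attachment, $G'$ contains a key node.

*Step 1: an inseparable set.* We follow an idea of Mader [15]. Consider the sets $S\subseteq V(G')$ that contain a key node and have at most $2\tau$ neighbors in $G'-S$. Choose one for which $U_0=S\cap U$ is smallest.

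We have $|U_0|>\tau$. Otherwise, for $u\in U_0$, deleting the ports in $X$, the neighbors of $S$ and $U_0\setminus\{u\}$ would contradict the attachment of $u$.

Suppose that a set $F$ of at most $\tau$ nodes separates two nodes of $U_0$ in $G'$. One of their two components in $G'-F$ contains at most $\tau$ neighbors of $S$. Its intersection with $S$ has at most $2\tau$ neighbors and a smaller, nonzero number of key nodes, a contradiction. So $U_0$ is $\tau$-inseparable in $G'$.

*Step 2: the new core.* Let $C$ be a minimum node set meeting all paths from $A$ to $U_0$ in $G'$, so $|C|\le5a$. Let $I$ be the node set of the component of $G'-C$ containing $U_0\setminus C$. Then $I\cap A=\emptyset$. By Menger's theorem, $C$ is linked to $U_0$ by paths within $C\cup I$, each containing just one node of $U_0$. Choose a set $Z\subseteq U_0\cap I$ of $q$ nodes off these paths.

Let $C_1$ be the set of nodes of $C$ with an edge of $H$ into $I$. Every edge of $H$ leaving $I$ ends in $C_1$. Put $G''=G'[C_1\cup I]-Z$ and $U_1=U_0\cap V(G'')$.

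The set $U_1$ is $\theta(j)$-inseparable in $G''$. Indeed, let $|F|\le\theta(j)$. Since $|F\cup C\cup Z|\le\tau$, we can fix $u'\in U_0\setminus(F\cup C\cup Z)$. Every $u\in U_1\setminus F$ has a path to $u'$ in $G'$ that avoids $F\cup Z\cup(C\setminus\{u\})$, and this path lies in $G''$.

Each $z\in Z$ has $j$ paths to $U_0\setminus(C\cup Z)$ that avoid $C\cup(Z\setminus\{z\})$ and share only $z$. This follows from Menger's theorem and $\tau\ge2j$. So $z$ has $j$ neighbors that are linked to $U_1$ in $G''$.

The sets linked to $U_1$ in $G''$ are the independent sets of a matroid, and $C_1$ is one of them. We can therefore extend $C_1$ by two *chosen neighbors* for each $z\in Z$, all distinct, to a set of at most $j$ nodes linked to $U_1$. Apply Lemma 4 to this set in $G''$ to obtain $J$.

Let $H'$ consist of $H-I$, of $J$, and of the edges from $Z$ to the chosen neighbors. Each node of $C_1$ loses at least one edge and gains exactly one. So $H'$ has maximum degree at most 4.

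*Step 3: verification.* We add $Z$ as a core. Let $P,P'$ be as in (C2). Link their old ports in $H$, and direct these paths from $P$ to $P'$. Delete the excursions of the paths into $I$. These start in a set $C^+\subseteq C_1$ and end in a set $C^-\subseteq C_1$ of the same size.

In $J$, link $C^+\setminus C^-$, together with one chosen neighbor of each node of $P\cap Z$, to $C^-\setminus C^+$, together with one chosen neighbor of each node of $P'\cap Z$. These paths avoid the other nodes of $C_1$, which have degree 1 in $J$. Add the corresponding edges at $Z$. In the union, all in- and out-degrees are at most one, the sources are $P$, and the sinks are $P'$. Hence (C2) holds in $H'$.

The same replacement preserves two internally disjoint paths between two old ports. For two nodes of $Z$, we link their pairs of chosen neighbors in $J$. So (C1) holds as well.

By (C1), no bridge of $H'$ splits a core. Thus $P$ and $P'$ have equally many nodes on each side of a bridge, and no linkage between them uses it. Deleting the bridges gives a core system with $p+1$ cores, a contradiction. ∎

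### 3.3 Ears

The next lemma provides trails that can be directed almost arbitrarily. Replacing a terminal by a gadget before applying Lemma 2 is related to the splitting-off technique of [3].

**Lemma 7** *Let the terminals $z_1,\dots,z_p$ of a graph be $n$-element-connected and have degree $n$. Then there are edge-disjoint trails, called* ears, *each starting at a terminal, such that:*

- *(E1) Every edge at a terminal lies on an ear.*
- *(E2) Every non-terminal that lies on an ear occurs exactly once as an inner node, counted over all ears.*
- *(E3) Direct each ear in one of its two directions, so that all terminals have in- and out-degree at least $\ell$. Then the terminals remain mutually reachable along the ears after deleting fewer than $\ell$ non-terminals.*

*Proof* For $p=2$, take $n$ internally disjoint paths. Let $p>2$. By Lemma 2 we may assume that the non-terminals induce a forest, that the edges at $z_p$ lead into $n$ distinct trees, and that each of these trees is adjacent to another terminal.

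Replace $z_p$ by a clique of $n$ new non-terminals, matched to the neighbors of $z_p$. The other terminals remain $n$-element-connected. Apply induction and contract the clique back to $z_p$.

Suppose an edge at $z_p$ is not yet on an ear. By (E1) for the other terminals, its tree contains a node of an ear. We add a new ear that follows this edge and then runs inside the tree up to the first such node. Doing this for all such edges gives (E1) and (E2).

For (E3), induction handles $z_1,\dots,z_{p-1}$. By (E2), every non-terminal on an ear has an incoming and an outgoing arc. An arc entering $z_p$ can thus be traced backwards inside its tree until it reaches a terminal. This terminal is not $z_p$, which has only one edge to that tree. We obtain at least $\ell$ paths from other terminals to $z_p$, lying in distinct trees, so one of them survives. Paths leaving $z_p$ are symmetric. ∎

If $p\ge2$, we apply Lemma 7 to an auxiliary graph $\Gamma$, built as follows.

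- Each node $v$ of $G$ has $m$ *copies*.
- Each edge $e=vw$ gives two adjacent nodes $e_v,e_w$. The node $e_v$ is adjacent to all copies of $v$, and $e_w$ to all copies of $w$.
- Each core $Z_i$ gives a terminal $z_i$, adjacent to all $n=mq$ copies of its ports.

The terminals are $n$-element-connected. Indeed, after fewer than $n$ deletions, any two cores each retain a copy of some port. These two ports have $h^2\ge n$ internally disjoint paths in $G$, and each deletion destroys at most one of them.

Cut the ears at all terminals. Map the parts to $G$ by identifying the copies of $v$ and the nodes $e_v$ with $v$, and discard parts without an edge of $G$. The resulting edge-disjoint trails are the *segments*. Each starts at a port, its *owner*. A segment is *closed* if its part ended at a terminal, and *open* otherwise. If $p\le1$, there are no ears or segments.

**Observation 1** Each ear has at most one open segment. Each port is the start of a segment, or the last node of a closed segment, at most $m$ times in total. By (E2), each node occurs at most $m$ times as an inner node of segments.

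## 4 The Orienting Procedure

### 4.1 Soft and Hard Edges

Lanes and segments are together called *routes*. Every edge lies on at most $m+1$ routes, since its subdividing end is an inner node of each lane through it.

Let $B_0$ be the union of all routes, each taken without its first and last edge but with all its inner nodes. We obtain a graph $B$ from $B_0$ by adding, for each bundle, the first edges of at most two lanes. Every node occurs at most $2m$ times as an inner node of routes, and owns at most $N'+1$ bundles. So $B$ has maximum degree at most $5m$.

An edge is *soft* if it lies in $H$ or on a cycle of $B$. Otherwise it is *hard*.

**Lemma 8** *We can choose $B$ and discard lanes so that each bundle retains some number $t\ge h$ of lanes, and every route shares hard edges with at most $4t/h$ of them.*

*Proof* Let $\Phi$ be the forest obtained from $B_0$ by contracting all edges on cycles. The part of a route in $B_0$ maps to a path of $\Phi$. The lanes of one bundle have edge-disjoint images. A hard edge of a route is an edge of its image, or its first or last edge.

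Consider a bundle. If no path of $\Phi$ shares edges with $h+2$ of its images, retain all $h^2$ lanes. A route then shares hard edges with at most $h+3\le4h$ of them.

Otherwise, take $h+2$ lanes whose images share edges with one path $\Sigma$. They meet $\Sigma$ in edge-disjoint subpaths and are thereby linearly ordered. Add the first edges of the two extreme lanes to $B$, and retain the other $h$ lanes. Every edge of $\Sigma$ between the two extreme subpaths now lies on a cycle of $B$, and so is soft.

Contract these edges to a node $\sigma$. The retained images become edge-disjoint paths containing $\sigma$, so each branch of the forest at $\sigma$ contains edges of at most one of them. A path has edges in at most two branches. Counting its first and last edge as well, a route shares hard edges with at most four retained lanes. ∎

### 4.2 The Procedure

**Definition 3 (Orienting Procedure)**

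*Selection.* We *keep* all segments and then process the bundles one by one. A lane is *complete* if it shares no hard edge with a route kept earlier. Any other lane is shortened so that it ends just before its first such edge; it may shrink to a single node. We say that it *lands* on the kept route containing that edge, its *host*. From each bundle we keep either $Q$ complete lanes, or $Q$ shortened lanes whose hosts have pairwise distinct owners.

*Order.* On each host, we order the kept lanes that land on it by the positions of their landing points, starting from the end opposite to the host's owner. Ties are broken arbitrarily. The first $Q$ of these lanes, or all of them if there are fewer, are *early*.

*Directions.* Each ear and each kept lane receives one of its two directions. Segments inherit the direction of their ear. A kept lane is *in-good* if it is directed towards its owner and, in case it is early on a host that is not a closed segment, this host is directed away from its own owner. *Out-good* is defined with both directions reversed. We require:

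- (D1) Each terminal of $\Gamma$ has in- and out-degree at least $n/4$.
- (D2) If a host has $Q$ early lanes, at least $Q/4$ of them are directed towards their owners, and at least $Q/4$ away from them.
- (D3) Each bundle has at least $Q/8$ in-good and at least $Q/8$ out-good lanes.

*Orientation.* Orient $H$ by Lemma 1. Apply Lemma 1 to $B$ without its bridges, and use the result on the remaining soft edges. Each hard edge lies on at most one kept route, and receives the direction of that route. All other edges are oriented arbitrarily.

**Lemma 9** *The procedure can be carried out.*

*Proof* Each node owns at most $m+(N'+1)Q\le mQ$ kept routes. Suppose neither selection is possible for a bundle with $t$ lanes. Then Lemma 8 gives
$$t<Q+Q\cdot mQ\cdot4t/h=Q+t/2,$$
contradicting $t\ge h$.

Choose the directions independently and uniformly at random. Each instance of (D1)–(D3) depends on at most $2Q$ choices, since $n\le Q$.

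In (D1), each passage of an ear through the terminal contributes one incoming and one outgoing arc, and so does an ear with both ends there. The remaining contributions are independent.

In (D3), the lanes of the bundle and their hosts, apart from closed segments, depend on pairwise distinct choices. This uses Observation 1 and the fact that the hosts are distinct and were kept earlier. So the lanes are in-good independently, each with probability at least $1/4$. The same holds for out-good.

By Hoeffding's inequality, each instance fails with probability at most $2e^{-n/32}$. Each choice affects at most two instances of (D1), one of (D2), and $Q+1$ of (D3). Hence each instance shares choices with at most $2Q(Q+4)$ others. As $n\ge k$ and $Q$ is polynomial in $k$, the Lovász Local Lemma [9] applies for large $k$. ∎

Let $\hat G$ be the resulting orientation. Its reverse is also a possible outcome of the procedure.

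### 4.3 Correctness

A *barrier* is a partition $(X,W,Y)$ of $V$ with $|W|<k$ such that $\hat G$ has no arc from $Y$ to $X$.

**Observation 2** For a barrier, $|\delta_H(X)|\le a$, and at most $b$ soft edges join $X$ and $Y$.

Indeed, at most $4k$ arcs of $H$ enter $X$, all from $W$, so Lemma 1 gives the first claim. In the orientation chosen for the bridgeless part of $B$, an arc entering $X$ comes from $W$ or is an edge of $\delta_H(X)$. There are at most $5mk+a$ such arcs. So at most $6(5mk+a)+a\le b$ soft edges join $X$ and $Y$.

**Observation 3** Consider a subtrail of a kept route that avoids $W$ and all soft edges between $X$ and $Y$. If, in the direction of the route, it ends in $X$, then it lies entirely in $X$. Otherwise one of its hard edges would be an arc from $Y$ to $X$.

**Lemma 10** *Let $(X,W,Y)$ be a barrier, $u\in U\cap X$, and $F\subseteq V\setminus\{u\}$ with $|F|\le N$. Let $\mathcal B$ be a bundle of $u$ that is a fan or has its partner outside $F\cup W$. Then $G[X]-F$ contains a path from $u$ to another key node. If the kept lanes of $\mathcal B$ are complete, one of them is such a path.*

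*Proof* Put $F'=F\cup W$, so $|F'|\le N'$. Call a route *spoiled* if, before any shortening,

- it contains a soft edge between $X$ and $Y$, or
- it has an inner node in $F'$, or
- it is a closed segment with an end in $F'\cup\{u\}$.

By (B2) and Observations 1 and 2, at most $\beta$ routes are spoiled.

Suppose the kept lanes of $\mathcal B$ are complete. Since $Q/8>\beta+N'$, some in-good lane is unspoiled and has its far end outside $F'$. By Observation 3 it lies in $X\setminus F$.

Now suppose that the lanes are shortened. Since $Q/8>\beta+N'+1$, there is an in-good lane $L$ with host $P$ such that both are unspoiled and the owner of $P$ is outside $F'\cup\{u\}$. Every node of $L$ other than $u$ is an inner node of the unshortened lane, so $L$ avoids $F'$. Hence $L$, including its landing point $y$, lies in $X\setminus F$. There are three cases.

*Case 1: $P$ is directed away from its owner.* The part of $P$ from its owner to $y$ lies in $X\setminus F$ by Observation 3. It connects $u$ to that owner.

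*Case 2: $P$ is a closed segment directed towards its owner.* The same argument applies to the other end of $P$, which is a port outside $F'\cup\{u\}$.

*Case 3: $P$ is directed towards its owner and is not a closed segment.* As $L$ is in-good, it is not early. So $P$ has $Q$ early lanes, and by (D2) at least $Q/4$ of them are directed away from their owners. Each bundle has at most one kept lane landing on $P$. Thus at most $(N'+1)^2$ early lanes have their owner in $F'\cup\{u\}$.

Since $Q/4>\beta+(N'+1)^2$, there is an unspoiled early lane $L'$ that is directed away from its owner $u'\notin F'\cup\{u\}$. In the direction of $P$, the landing point $y'$ of $L'$ precedes or equals $y$. Both $L'$ and the part of $P$ from $y'$ to $y$ avoid $F'$. By Observation 3, first that part and then $L'$ lie in $X$. So $u$ is connected to $u'$ in $G[X]-F$. ∎

*Proof (of Theorem 1)* Suppose that $R$ is not $k$-node-connected in $\hat G$. Customers are non-adjacent, so Menger's theorem gives a barrier $(X,W,Y)$ with customers $s\in X$ and $t\in Y$.

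First let $|R|\le N'+1$. Then there are fewer than $Q$ possible owners, so all kept lanes are complete. Apply Lemma 10 with $F=\emptyset$ to the bundle of $s$ with partner $t$. It yields $t\in X$, a contradiction.

Now let $|R|\ge N'+2$. By (B3) and Lemma 10, every key node in $X$ is attached in $X$. By Observation 2 and Lemma 6, some core $Z_i$ is inside $X$. Reversing the orientation shows that some core $Z_{i'}$ is inside $Y$. In particular $p\ge2$.

Delete from $\Gamma$ all copies of the nodes of $W$ and of the ports misplaced with respect to $X$. Also delete one node $e_v$ for each soft edge $e$ between $X$ and $Y$. The number of deleted nodes is at most
$$m(k+a)+b=56km<n/4.$$
By (D1) and (E3), a directed path from $z_{i'}$ to $z_i$ survives.

Let $\hat X$ consist of the terminals of the cores inside $X$, together with the copies of $v$ and the nodes $e_v$ for all $v\in X$. The path enters $\hat X$ by some arc. This arc is not incident with a terminal, since its other end would then be a copy of a misplaced port. So it is an arc $(e_w,e_v)$ with $v\in X$ and $w\notin X$.

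The node before $e_w$ on the path is a copy of $w$. Hence $w\notin W$, that is, $w\in Y$. The edge $e$ is hard, as neither of its two nodes was deleted. It lies on a segment directed from $w$ to $v$, so $(w,v)$ is an arc of $\hat G$. This contradicts the definition of a barrier. Thus $f(k)\le K$ for large $k$, and by monotonicity $f(k)\le k^\gamma$ for all $k\ge2$ and a suitable $\gamma$.

It remains to show that $f_{\rm root}(k)\le f(k)$. Take a rooted instance with requirement $f(k)$. Subdivide all edges and join the neighbors of $r$ pairwise. Then $R\cup\{r\}$ is $f(k)$-node-connected, so some orientation makes it $k$-node-connected.

Reorient each edge $rx$ so that it continues the other half of the edge subdivided by $x$. Shortcut each path from $r$ at its last neighbor of $r$, and each path to $r$ at its first one. The resulting paths are directed, remain internally disjoint, and use no added edge. ∎

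## 5 Limits of Orientation-Based Models

**Theorem 2** *As $k\to\infty$, we have $f(k)\ge(1-o(1))\,k\log_2k$ and $f_{\rm root}(k)=\Omega(k\log\log k)$. The second bound holds even if only the paths from the root are required.*

We use the fact that an orientation of a tree may serve only a logarithmic fraction of its paths. This is due to Medvedovsky et al. [18]; we prove the form that we need. Let $T$ be the complete binary tree with $2^d$ leaves, $d\ge1$.

**Lemma 11** *There is a probability distribution on ordered pairs $(s,t)$ of distinct leaves such that every orientation of $T$ contains a directed path from $s$ to $t$ with probability at most $1/d$.*

*Proof* Choose uniformly one of the $d$ levels of inner nodes, a node $v$ on this level, one leaf below each child of $v$, and an order of these two leaves.

Fix an orientation. For a non-root node $c$, let $\mu(c)$ be the fraction of leaves below $c$ whose path to the parent of $c$ is directed, in either direction. Put $\mu=0$ at the root. Let $v$ have children $c$ and $c'$.

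If the edges $vc$ and $vc'$ both enter $v$ or both leave $v$, the success probability at $v$ is zero, and $\mu(v)\le(\mu(c)+\mu(c'))/2$. Otherwise the success probability is $\mu(c)\mu(c')/2$, and $\mu(v)\le\max\{\mu(c),\mu(c')\}/2$.

In both cases it is at most $(\mu(c)+\mu(c'))/2-\mu(v)$. Averaging within each level and summing over the levels, these bounds telescope to 1. ∎

*Proof (of Theorem 2)* Take $K$ copies of $T$ and identify corresponding leaves. These $2^d$ nodes are the customers, and they are $K$-node-connected. Fix an orientation. By Lemma 11 there is a pair $(s,t)$ such that at most $K/d$ copies contain a directed path from $s$ to $t$. Every other directed path from $s$ to $t$ passes through a third customer. So there are at most $K/d+2^d-2$ internally disjoint such paths.

Taking $K=d(k+1-2^d)$ shows that $f(k)>d(k+1-2^d)$ whenever $2^d\le k$. The first bound follows with $2^d=\Theta(k/\log k)$.

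For the rooted bound, put $\lambda=2^d$ and $L=\lambda d$, and number the leaves of $T$ from 1 to $\lambda$. A *gadget* consists of:

- *gates* $(i,\alpha)$ for $i\in[\lambda]$ and $\alpha\in[L]$, all adjacent to $r$;
- a copy $T_x$ of $T$ for each $x\in[L]^\lambda$, whose leaf $i$ is adjacent to the gate $(i,x_i)$.

Take $\nu\ge\lambda^2L^{\lambda-1}$ gadgets that share only $r$. A *line in direction $i$* is a set of $L$ points of $[L]^\lambda$ that differ only in coordinate $i$. For all $i\ne i'$ and each line $\Lambda$ in direction $i$, add a customer. It is adjacent to leaf $i'$ of $T_x$ for all $x\in\Lambda$, in all gadgets.

There are fewer than $\nu$ customers. Each has $\nu L$ internally disjoint paths to $r$, one through each of its trees $T_x$ and the gate $(i,x_i)$.

Fix an orientation. Choose $(i,i')$ as in Lemma 11 and $\Lambda$ uniformly. By averaging, there is a customer $v$ such that at most $\nu L/d=\nu\lambda$ of its trees contain a directed path from leaf $i$ to leaf $i'$.

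Consider a directed path from $r$ to $v$, and the last time it enters a tree. If it comes from a gate $(i,\alpha)$, that tree is one of those just counted. Otherwise it comes from another customer, or from one of the $\nu(\lambda-1)$ gates that correspond to the fixed coordinates of $\Lambda$. So there are at most $2\nu\lambda$ internally disjoint directed paths from $r$ to $v$.

With $\nu=\lfloor(k-1)/(2\lambda)\rfloor$ we obtain $f_{\rm root}(k)>\nu\lambda d$. The condition on $\nu$ allows $d=(1-o(1))\log_2\log_2k$. ∎

**Corollary 1** *Consider the rooted design problem in which every customer needs $K\ge2^\gamma$ internally node-disjoint paths to the root.*

1. *Every feasible network has an orientation with $\lfloor K^{1/\gamma}\rfloor$ internally disjoint paths in each direction between the root and each customer.*
2. *For each fixed $c>0$ and all large $K$, some feasible network has no orientation with $cK$ internally disjoint paths from the root to each customer.*

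The directed models of [6] use binary orientation variables and send one of the two required paths in each direction. By part 2, a model that extends this by sending a fixed fraction of the $K$ paths in each direction cuts off feasible networks once $K$ is large.

## 6 Conclusion

High node-connectivity between customers can be retained by an orientation with only a polynomial loss, whatever the Steiner nodes look like. In contrast to edge-connectivity, the loss cannot be reduced to a constant factor.

Two questions remain open. The first is the true order of $f(k)$, in particular whether it is $\Theta(k\log k)$. The second concerns non-uniform requirements: does every graph have one orientation in which each pair of node-connectivity $\kappa$ retains connectivity $g(\kappa)$, for some fixed function $g$ tending to infinity? Theorem 2 shows that any such function satisfies $g(\kappa)=O(\kappa/\log\kappa)$.
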